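# The Statistical Efficiency of Learning from a Few Particles in Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information about a parameter of a mean-field particle system is retained when only $k$ of its $N$ particles are observed over a long time. For every gradient system on the torus with smooth potentials, we show that the retained fraction of the Fisher information is given by the normalised response function of the system at lag $\sqrt{N/k}$, up to logarithmic factors in the lag and in the range of $k$. We do not assume convexity, uniqueness of the equilibrium, or uniform-in-time propagation of chaos. A dichotomy follows. If all minimisers of the free energy are non-degenerate, then $N^{1-o(1)}$ particles are needed to retain a positive fraction of the information about any parameter. Otherwise, polylogarithmically many particles do so for some parameter, and an online estimator attains the corresponding variance. As an application, we find the exact limiting efficiency of a single Kuramoto oscillator for an external field. It exceeds one half throughout the synchronised phase.

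## 1 Introduction

Weakly interacting diffusions are a standard model of collective behaviour, with a well-developed theory of mean-field limits and phase transitions [7, 8, 23]. Inference for these interacting particle systems (IPSs) was first studied with all $N$ particles observed [9, 12]. When $N$ is large, one would prefer to follow only a few. Sharrock, Kantas and Pavliotis [18] showed that three trajectories support an online estimator which is consistent as the time horizon and $N$ grow. Their experiments suggest that it also works on both sides of a phase transition.

Consistency does not tell us what is lost by ignoring the other particles. One might expect $k$ particles to carry a fraction $k/N$ of the information. However, as noted in [18], the asymptotic log-likelihood of one mean-field particle differs from the log-likelihood per particle of the IPS, because the former includes the response of the whole population to the parameter. The quadratic model

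$$\mathrm dx^i_t=[\theta-\lambda x_t^i-b(x_t^i-\bar x_t)]\,\mathrm dt+\sqrt2\,\mathrm dw^i_t$$

shows how large the difference can be. A Gaussian calculation gives the fraction of the information about $\theta$ carried by $k$ particles as

$$\Big[1+\Big(\frac Nk-1\Big)\frac{\lambda^2}{(\lambda+b)^2}\Big]^{-1}.$$

For fixed $b>0$, this is of order one once the relaxation time $1/\lambda$ of the empirical mean exceeds $\sqrt{N/k}$.

This raises the question of how many particles must be observed, in a general nonlinear system, to learn at the same rate as with all of them. We show that the time scale $\sqrt{N/k}$ answers it for all smooth gradient systems on the torus.

### 1.1 Contributions

**Methodology.** We construct a recursive estimator which uses a moving average over the observed particles to track the slow collective motion of the system. It then learns the parameter from that motion.

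**Theory.** We bound the efficiency of $k$ particles from above and below by the same response function (Theorem 7). The upper bound applies to the whole observed path, and our estimator attains the lower bound (Corollary 8). We deduce a necessary and sufficient condition, in terms of the free energy, for a small sample of particles to be rate-optimal for some parameter (Theorem 9). The time horizon tends to infinity first, so the results account for metastable transitions.

**Applications.** We compute the limiting efficiency on the circle when rotational symmetry is broken (Theorem 11). For the Kuramoto model, we find the number of oscillators required below, at and above the critical coupling (Corollary 12).

### 1.2 Related Work

**Inference from a Few Particles.** Estimators based on one trajectory are analysed in [11, 15, 16], and online estimators based on a few trajectories in [18, 19, 20]. These results rely on convexity, contraction, or assumed ergodicity and approximation properties. They do not compare the information in the observed particles with that in the full system across phase transitions.

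**Subsampling and Criticality.** The closest work is that of Wang, Zhang, Ding and Kwek [24]. For an all-to-all spin network at its critical point, they find that one spin retains extensive Fisher information about an external field, using a time-average bound and a filtering limit. The observation that criticality can concentrate information in one unit is thus already in [24]. Relatedly, Wilting and Priesemann [26] infer the branching ratio of a nearly critical network from very few units. Our results concern arbitrary smooth potentials, include a converse, and show that tuning to a critical point is unnecessary. For a single configuration, the effect of degeneracy on propagation of chaos was studied in [4].

**Techniques.** We use an auxiliary Gaussian field as in [2, 3], together with a spectral gap argument from [13, 25]. Our local analysis of the free energy uses the induction on dimension of Fefferman and Phong [10]. The phase diffusion behind Theorem 11 was established for the Kuramoto model in [6].

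### 1.3 Paper Organisation

Section 2 sets up the problem and Section 3 constructs the estimator. The main results are in Section 4 and the examples in Section 5. Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalised Lebesgue measure, identify measures with their densities, and write $\mu(f)=\int f\,\mathrm d\mu$. For a signed measure $\eta$, let

$$\|\eta\|_*^2=\sum_{q\in\mathbb Z^d}(1+|q|)^{-2d-4}|\hat\eta(q)|^2.$$

We write $\|\cdot\|_p$ for $L^p$ norms under the stationary law.

Throughout, $\ell=\log N$ and $N$ is sufficiently large. Constants $c,C>0$ may depend on the potentials, but not on $N$ or $k$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(N^{-p})$ for every $p$. An event is negligible if its probability is.

### 2.2 The Model

For $x\in(\mathbb T^d)^N$, define

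$$H(x)=\sum_iV(x^i)+\frac1{2N}\sum_{i,j}W(x^i-x^j),\qquad G(x)=\sum_iV_1(x^i)+\frac1{2N}\sum_{i,j}W_1(x^i-x^j).$$

We consider the stationary solution $X_t=(x_t^1,\dots,x_t^N)$ of

$$\mathrm dX_t=-\nabla(H-\theta G)(X_t)\,\mathrm dt+\sqrt2\,\mathrm dw_t,$$

with empirical measure $\mu_t^N$. All quantities are evaluated at $\theta=0$ unless stated otherwise. Fisher information depends only on the tangent of a parametric family, so this covers each direction in any smooth family of potentials. We call $\theta$ a *field* if $W_1=0$.

**Assumption 1.** The functions $V,W,V_1,W_1$ are smooth, $W$ and $W_1$ are even, and $V_1,W_1$ are not both constant.

This is our only standing assumption. Let $\pi^N\propto e^{-H}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi^N)$. Set

$$A=-\Delta+\nabla H\cdot\nabla,\qquad P_t=e^{-tA},\qquad\mathcal E(f,g)=\pi^N(\nabla f\cdot\nabla g),\qquad\mathcal E(f)=\mathcal E(f,f).$$

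We write $p_t$ for the transition density with respect to $\pi^N$.

### 2.3 The Mean-Field Model

The free energy is $\mathcal F(\mu)=\int\mu\log\mu+\mu(V)+\frac12\mu(W*\mu)$. By a minimiser we always mean a global one. At a minimiser $\rho$, the second variation

$$\mathcal Q_\rho(h)=\rho(h^2)+\rho\big(h\,W*(h\rho)\big),\qquad h\in L^2(\rho),\quad\rho(h)=0,$$

is non-negative. The *nullity* of $\rho$ is the dimension of the kernel of $\mathcal Q_\rho$. We call $\rho$ *degenerate* if its nullity is positive.

We next reduce $\mathcal F$ to finitely many variables. Let $w=\sum_q|\hat W(q)|$, and fix $\varepsilon_0\le1/8$, small in terms of $d$, $w$ and $\|V\|_\infty$ (see Lemma 13). Separating finitely many negative Fourier modes, we write

$$W(x-y)=U(x-y)-\mathsf f(x)\cdot\mathsf f(y),\qquad\sum_{\hat U(q)<0}(1+|q|^2)|\hat U(q)|\le\varepsilon_0.$$

Here $\mathsf f:\mathbb T^d\to\mathbb R^n$ consists of multiples of sines and cosines, $|\mathsf f|^2\le w$, and $\sum|\hat U(q)|\le w$. We assume $\hat W(0)=0$, and take $n=1$, $\mathsf f=0$ if no mode is separated. The *order parameter* is $m(x)=\frac1N\sum_i\mathsf f(x^i)$. For $\varphi\in\mathbb R^n$, set

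$$\mathcal F_\varphi(\mu)=\mathcal F(\mu)+\tfrac12|\varphi-\mu(\mathsf f)|^2,\qquad\Psi(\varphi)=\min\mathcal F_\varphi-\min\mathcal F.$$

**Proposition 2.** *The functional $\mathcal F_\varphi$ has a unique minimiser $\rho_\varphi$, and both $\rho_\varphi$ and $\Psi$ are real-analytic in $\varphi$. The map $\varphi\mapsto\rho_\varphi$ sends the zeros of $\Psi$ bijectively to the minimisers of $\mathcal F$, and at a zero the nullity of $\rho_\varphi$ is $\dim\ker\nabla^2\Psi(\varphi)$.*

*Moreover, for some $\delta>0$, $\Psi$ has no critical value in $(0,4\delta]$. The set $\{\Psi\le4\delta\}$ has finitely many components $B_a$, and $B_a(s)=B_a\cap\{\Psi\le s\}$ is non-empty and connected for every $s\in[0,4\delta]$.*

*Proof.* See Appendix B. ∎

We call the sets $B_a$ *wells*.

### 2.4 The Likelihood Function

By Girsanov's theorem, the score of the full path on $[0,T]$ is $S_T=G(X_0)-\pi^N(G)+\mathcal M_T(G)$, where

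$$\mathcal M_T(f)=\frac1{\sqrt2}\int_0^T\nabla f(X_t)\cdot\mathrm dw_t=\frac12\Big[f(X_T)-f(X_0)+\int_0^TAf(X_t)\,\mathrm dt\Big].\tag{1}$$

Let $\mathcal Y_T=\sigma(x_t^i:i\le k,\ t\le T)$. The Fisher information of the observed particles is $\mathcal I_T^k=\|\mathbb E[S_T\mid\mathcal Y_T]\|_2^2$. In particular, $\mathcal I_T^N/T\to\mathcal E(G)/2$.

**Proposition 3.** *We have $\mathcal E(G)\ge c$, and $\mathcal E(G)\ge cN$ for a field. The efficiency*

$$\mathrm{Eff}_{k,N}=\lim_{T\to\infty}\mathcal I_T^k/\mathcal I_T^N\in[0,1]$$

*exists.*

*Proof.* See Appendix B. ∎

We will compare the efficiency with the *normalised response function*

$$R_N(t)=\frac{\mathcal E(G,P_tG)}{\mathcal E(G)}=\frac1{2\mathcal E(G)}\frac{\mathrm d}{\mathrm dt}\mathbb E\big[(G(X_t)-G(X_0))^2\big].\tag{2}$$

By the spectral theorem, $R_N$ decreases from $1$ to $0$. It is the fraction of the linear response of $G$ to a brief pulse in $\theta$ that remains after time $t$.

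## 3 Methodology

### 3.1 Tracking the Order Parameter

Averaging $k$ particles over a window of length $t$ estimates the order parameter with variance of order $1/(kt)$. Meanwhile, the order parameter itself moves, with variance at most of order $t/N$. These balance at

$$t_k=\sqrt{N/k}.$$

We therefore define

$$\hat m_t=\frac1{kt_k}\sum_{i\le k}\int_t^{t+t_k}\mathsf f(x_s^i)\,\mathrm ds,\qquad\varepsilon_k=\ell\,(kN)^{-1/4},$$

and let $\xi_t$ be the point of $\varepsilon_k\mathbb Z^n$ nearest to $\hat m_t$.

### 3.2 An Estimate of the Slow Part of the Score

The slow part of $G$ is $G_+=P_{s_+}G$, where $s_+=t_k\ell^3$. By (1), its score is essentially half the time integral of $h=AG_+$. We replace $h$ by its regression on the data:

$$\hat h(\zeta)=\mathbb E[h(X_0)\mid\xi_0=\zeta],\qquad\hat S=\frac12\int_0^{L-t_k}\hat h(\xi_t)\,\mathrm dt.$$

The block length $L$ is a multiple of $t_k$ of polynomial size in $N$.

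A small bias within a well can accumulate over the exponentially long time spent there. We therefore centre $\hat S$ in each well. Let $\Gamma_a$ be the event that $\hat m_{jt_k}\in B_a(2\delta)$ for all $0\le j<L/t_k$, and set

$$F=\sum_a\big(\hat S-\mathbb E[\hat S\mid\Gamma_a]\big)\mathbf 1_{\Gamma_a}.\tag{3}$$

### 3.3 The Algorithm

Let $F_j$ be the statistic (3) computed on the block starting at time $j(L+g)$. The gap $g$ and the length $L$ are fixed in Appendix D.1. With $\Lambda(\theta)=\mathbb E_\theta F$, the recursion is

$$\bar F_{j+1}=\bar F_j+\frac{F_j-\bar F_j}{j+1},\qquad\hat\theta_{j+1}=\Lambda^{-1}(\bar F_{j+1}).\tag{4}$$

Here $\Lambda$ is inverted on an interval $\Theta$ around $0$, and we set $\hat\theta_{j+1}=0$ if $\bar F_{j+1}\notin\Lambda(\Theta)$.

## 4 Theoretical Results

### 4.1 Preliminary Results

The first result controls the tracking errors jointly over many windows.

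**Proposition 4.** *For any finite sequence of vectors $\lambda_j\in\mathbb R^n$,*

$$\mathbb E\exp\Big(\sum_j\lambda_j\cdot\big(\hat m_{jt_k}-m(X_{jt_k})\big)\Big)\le\exp\Big(\frac C{\sqrt{kN}}\sum_j|\lambda_j|^2\Big).$$

The second shows that a slowly varying observable is nearly determined by a coarse value of the order parameter. From now on, $\varphi$ also denotes the random vector $m(X_0)+N^{-1/2}Z$, where $Z$ is a standard Gaussian independent of the particles.

**Proposition 5.** *Let $N^{-1/2}\le\varepsilon\le N^{-1/4}\ell^{-2}$. Let $\xi$ be a random point of $\varepsilon\mathbb Z^n$ such that $\{|\xi-\varphi|>2\sqrt n\,\varepsilon\}$ is negligible.*

*(i) For bounded $f\in H^1(\pi^N)$,*

$$\mathbb E\operatorname{Var}(f(X_0)\mid\xi)\le CN\varepsilon^2\mathcal E(f)+\mathrm{negl}\cdot\|f\|_\infty^2.$$

*If all minimisers have nullity at most one, this holds up to $\varepsilon=N^{-1/5}$.*

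*(ii) If some minimiser is degenerate, then $\mathbb E|\varphi-\mathbb E[\varphi\mid\xi]|^2\ge c\varepsilon^2$.*

The third shows that the system quickly forgets almost everything about its initial configuration, even when it mixes exponentially slowly.

**Proposition 6.** *For some $t_0=C\ell$, the mutual information satisfies $\mathrm{MI}(X_0;X_{t_0})\le C\ell^2$.*

*Proofs.* See Appendix C. ∎

### 4.2 Main Results

#### 4.2.1 The Efficiency of $k$ Particles

Let $\kappa_N=\|\nabla G\|_4^2/\|\nabla G\|_2^2$. Since $|\nabla G|^2\le CN$, this ratio is bounded whenever the full information rate is of order $N$. In particular, it is bounded for every field.

**Theorem 7.** *Suppose that Assumption 1 holds.*

*(i) If $\ell^{12}\le k\le N$, then*

$$\mathrm{Eff}_{k,N}\ge R_N\Big(\ell^{3}\sqrt{N/k}\Big)-\frac C\ell.$$

*If all minimisers have nullity at most one, this holds for every $1\le k\le N$.*

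*(ii) If $1\le k\le N\ell^{-34}$, then*

$$\mathrm{Eff}_{k,N}\le R_N\Big(\ell^{-17}\sqrt{N/k}\Big)+\frac{C\kappa_N}\ell.$$

*Proof.* See Appendices D.1 and D.2. ∎

Thus $k$ particles retain essentially all the information carried by modes slower than $\sqrt{N/k}$, and essentially none of that carried by faster modes.

**Corollary 8.** *In the setting of Theorem 7(i), suppose that the lower bound, denoted $e_-$, is positive. Then there is an open interval $\Theta\ni0$, depending on $N$ and $k$, on which the estimator (4) is strongly consistent. Its value $\hat\theta(T)$ at time $T$ satisfies*

$$\sqrt T\,\big(\hat\theta(T)-\theta\big)\xrightarrow{\ \mathrm d\ }\mathcal N(0,v(\theta)),\qquad\theta\in\Theta,$$

*where $v$ is continuous and $v(0)\le e_-^{-1}\cdot2/\mathcal E(G)$.*

*Proof.* See Appendix D.1. ∎

The quantity $2/\mathcal E(G)$ is the Cramér–Rao bound when all particles are observed.

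#### 4.2.2 A Dichotomy

**Theorem 9.** *Let $V$ and $W$ be smooth, with $W$ even.*

*(i) If every minimiser of $\mathcal F$ is non-degenerate, then for every $(V_1,W_1)$ satisfying Assumption 1,*

$$\mathrm{Eff}_{k,N}\le C/\log N\qquad\text{for all }k\le N/\log^{36}N.$$

*(ii) If some minimiser is degenerate, then for each large $N$ at least one of the fields $V_1\in\{\mathsf f_1,\dots,\mathsf f_n\}$ satisfies*

$$\mathrm{Eff}_{k,N}\ge c\qquad\text{for all }k\ge\log^{15}N.$$

*Proof.* See Appendix D.3. ∎

**Remark 10.** If $V=0$, every non-uniform minimiser is degenerate, because its translates are also minimisers. Case (ii) therefore holds throughout every ordered phase of a translation-invariant model. By contrast, several coexisting non-degenerate minimisers fall under case (i), although the system then mixes exponentially slowly. Our criterion thus differs from degeneration of the logarithmic Sobolev constant, which is related to phase transitions in [8].

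## 5 Examples

### 5.1 Broken Rotational Symmetry

**Theorem 11.** *Let $d=1$ and $V=0$. Suppose that the minimisers are the translates of one non-uniform density $\rho$ of nullity one, and let $D=(\int\rho^{-1})^{-1}$. Then, for every field $V_1$, uniformly in $1\le k\le N\ell^{-36}$,*

$$\lim_{N\to\infty}\mathrm{Eff}_{k,N}=\frac{\sum_qq^2|\hat V_1(q)|^2|\hat\rho(q)|^2}{(1-D)\sum_qq^2|\hat V_1(q)|^2}.$$

*Proof.* See Appendix E. ∎

In particular, one particle has the same limiting efficiency as $N^{0.99}$ particles.

### 5.2 The Stochastic Kuramoto Model

Take $V=0$, $W=-\beta\cos$, and the field $V_1=\cos$. The critical coupling is $\beta=2$. We write $I_j$ for the modified Bessel functions.

**Corollary 12.** *(i) Let $\lambda=1-\beta/2$. Uniformly in $\beta\in[1,2]$ and $\ell^{12}\le k\le N\ell^{-34}$,*

$$\exp\big(-\lambda\ell^3\sqrt{N/k}\big)-C/\ell\le\mathrm{Eff}_{k,N}\le\exp\big(-\lambda\ell^{-17}\sqrt{N/k}\big)+C/\ell.$$

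*(ii) Let $\beta>2$, and let $z>0$ solve $z=\beta I_1(z)/I_0(z)$. Then*

$$\lim_{N\to\infty}\mathrm{Eff}_{1,N}=\frac{I_1(z)^2}{I_0(z)^2-1}>\frac12.$$

*Proof.* See Appendix E. ∎

By (i), the efficiency passes from zero to one when $k$ crosses $\max\{1,N(2-\beta)^2\}$, up to logarithmic factors. Every power of $N$ between $N^0$ and $N^1$ thus occurs as a threshold when $\beta$ depends on $N$.

## 6 Conclusion

We have expressed the statistical cost of observing only $k$ particles through the response function at lag $\sqrt{N/k}$. The gap in Theorem 9 comes from a coincidence of scales. One particle resolves the order parameter to about $N^{-1/4}$. At a degenerate minimum the cubic term of the free energy vanishes in the null directions, so the order parameter wanders over at least this distance.

Our results have several limitations. The logarithmic exponents are not optimised, and they hide the behaviour of bounded $k$ at an ordinary critical point, the regime considered in [24]. The estimator is tuned to a reference parameter, and we make no claim about the cost of computing $\hat h$ and $\Lambda$. The proofs use compactness and reversibility, so unbounded and kinetic models remain open.

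## A Existing Results

**Forward–backward decomposition** [14]. For smooth $f$ and $t\le T$,

$$f(X_t)-f(X_0)=\mathcal M_t(f)-\big(\mathcal M_T^*(f)-\mathcal M^*_{T-t}(f)\big),$$

where $\mathcal M^*$ is the martingale (1) of the reversed process. The Burkholder–Davis–Gundy inequality then gives, for $p\ge2$ and $J\subset\{1,\dots,N\}$,

$$\|f(X_t)-f(X_0)\|_p\le C_p\sqrt t\,\|\nabla f\|_p,\qquad\Big\|\,\big\|\textstyle\sum_{i\in J}(\delta_{x_t^i}-\delta_{x_0^i})\big\|_*\Big\|_p\le C_p\sqrt{|J|t}.\tag{5}$$

The second bound follows by applying the first to each Fourier mode.

**Analyticity** [22, Chapter III]. For $2\le p<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ on $|\arg z|<\pi/p$. By Cauchy's formula,

$$\|AP_tf\|_p\le p\,\|f\|_p/t.\tag{6}$$

**Poincaré inequalities** [1, 17]. These tensorise. Multiplying a density by $e^u$ multiplies its Poincaré constant by at most $e^{\operatorname{osc}u}$. A log-concave density on an interval of length $r$ has constant at most $r^2$. We also use Bochner's identity

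$$\|Af\|_2^2=\pi^N\big(|\nabla^2f|^2+\nabla f\cdot\nabla^2H\nabla f\big).$$

**The Feynman–Kac formula.** The norm of $e^{t(v-A)}$ on $L^2(\pi^N)$ is $\exp\big(t\sup_{\|f\|_2=1}\{\pi^N(vf^2)-\mathcal E(f)\}\big)$. Since $H$, $|\nabla H|^2$ and $\Delta H$ are $O(N)$, comparison with Brownian motion gives

$$p_1\le e^{CN},\qquad\operatorname{Var}_{\pi^N}(f)\le e^{CN}\mathcal E(f).\tag{7}$$

**Critical values** [21]. A real-analytic function has finitely many critical values on each compact set.

## B Proofs for Section 2

*Proof of Proposition 2.* A minimiser of $\mathcal F_\varphi$ exists by lower semicontinuity, and it solves

$$\rho\propto\exp(-V+\varphi\cdot\mathsf f-U*\rho).\tag{8}$$

If $\rho$ solves (8) and $\eta=\mu-\rho$, then Pinsker's inequality gives

$$\mathcal F_\varphi(\mu)-\mathcal F_\varphi(\rho)=\mathrm{KL}(\mu\,|\,\rho)+\tfrac12\eta(U*\eta)\ge(1-\varepsilon_0)\mathrm{KL}(\mu\,|\,\rho).$$

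So the solution is unique. View (8) as an equation for $U*\rho\in C(\mathbb T^d)$. Its linearisation is the identity plus a compact operator. It is injective because

$$\rho(h^2)+\rho(h\,U*(h\rho))\ge(1-\varepsilon_0)\rho(h^2).\tag{9}$$

The analytic implicit function theorem gives analyticity.

By definition, $\Psi(\varphi)=0$ exactly when $\varphi=\rho(\mathsf f)$ for a minimiser $\rho$ of $\mathcal F$, and then $\rho=\rho_\varphi$. At such a point, expanding to second order gives

$$v\cdot\nabla^2\Psi\,v=\min_h\big\{\mathcal Q_\rho(h)+|v-\rho(h\mathsf f)|^2\big\}.$$

Hence $h\mapsto\rho(h\mathsf f)$ maps $\ker\mathcal Q_\rho$ onto $\ker\nabla^2\Psi$. It is injective there by (9).

Finally, $\Psi\ge\frac12(|\varphi|-\sqrt w)_+^2$, so sublevel sets are compact and $\delta$ exists by [21]. The set $\{\Psi\le4\delta\}$ is a compact manifold with boundary. For $s>0$, the gradient flow retracts each component $B_a$ onto $B_a(s)$. The set $B_a(0)$ is then a decreasing intersection of non-empty compact connected sets. ∎

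*Proof of Proposition 3.* The conditional density of one particle given the others is bounded above and below, uniformly in $N$. This gives $\mathcal E(G)\ge cN$ if $W_1$ is constant.

Otherwise, let $f$ be a component of $\nabla_1G$ for which the corresponding derivative of $W_1$ is non-constant. Let $A'$ and $\mathcal E'$ refer to the law of the other particles given $x^1$. Then $\mathcal E'(f)\ge c/N$, while Bochner's identity gives $\|A'f\|_2^2\le C/N$. By Cauchy–Schwarz,

$$\operatorname{Var}(f\mid x^1)\ge\mathcal E'(f)^2/\|A'f\|_2^2\ge c/N.$$

Thus $\mathcal E(G)=N\|\nabla_1G\|_2^2\ge c$.

Now let $F$ be any bounded, centred, $\mathcal Y_L$-measurable statistic, and let $F_j$ be its shift by $j(L+g)$. By stationarity, $\mathbb E[F_jS_T]=\partial_\theta\mathbb E_\theta F=\mathbb E[FS_L]$ whenever block $j$ lies in $[0,T]$. Applying Cauchy–Schwarz to $\sum_jF_j$ gives

$$\liminf_{T\to\infty}\frac{\mathcal I_T^k}T\ge\frac{\mathbb E[FS_L]^2}{(L+g)\,v_F},\qquad v_F=\|F\|_2^2+2\sum_{j\ge1}\mathbb E[F_0F_j].\tag{10}$$

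Take $F=\mathbb E[S_L\mid\mathcal Y_L]$ and $g=\sqrt L$. At fixed $N$, the spectral gap gives $v_F=(1+o(1))\mathcal I_L^k$ as $L\to\infty$. Hence $\liminf\mathcal I^k_T/T\ge\limsup\mathcal I^k_L/L$. ∎

## C Proofs for Section 4.1

### C.1 Auxiliary Lemmas

Let $\nu$ be the law of $\varphi$, and write $\bar f(\varphi)=\mathbb E[f(X_0)\mid\varphi]$.

**Lemma 13.** *(i) The density of $\nu$ is within constant factors of $e^{-N\Psi}/\int e^{-N\Psi}$.*

*(ii) $\|\mu_0^N-\rho_\varphi\|_*=O(N^{-1/2})$ in every $L^p$, $p<\infty$.*

*(iii) $\mathbb E\operatorname{Var}(f(X_0)\mid\varphi)\le C\mathcal E(f)$ and $\nu(|\nabla\bar f|^2)\le CN\mathcal E(f)$.*

*Proof.* Let $\eta=\mu^N_0-\rho_\varphi$. By (8), the joint density of $(\varphi,X_0)$ is proportional to

$$e^{-N\Psi(\varphi)}\,e^{-\frac N2\eta(U*\eta)}\,\rho_\varphi^{\otimes N}(x).$$

Under $\rho_\varphi^{\otimes N}$, the middle factor has mean at least $e^{-w/2}$, by Jensen's inequality. If $Y$ is the real or imaginary part of $\sqrt N\hat\eta(q)$, then Hoeffding's lemma gives $\mathbb Ee^{Y^2/4}\le\sqrt2$. Since $2\varepsilon_0\le1/4$, Jensen's inequality over the negative modes bounds the second moment of the middle factor by $\sqrt2$. This proves (i). It also proves (ii), by Cauchy–Schwarz and the corresponding bound for independent particles.

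For (iii), let $C_P(\varphi)$ be the Poincaré constant of $X_0$ given $\varphi$. This conditional law is the Gibbs measure with potentials $V-\varphi\cdot\mathsf f$ and $U$. Write $A_\varphi$ and $\mathcal E_\varphi$ for its operator and Dirichlet form.

Suppose first that $|\varphi|\le r_0=4\sqrt w+1$. Then its one-particle conditional laws have spectral gap at least $\lambda_0=\lambda_0(d,w,\|V\|_\infty)>0$. In Bochner's identity, the diagonal blocks contribute at least $\lambda_0\mathcal E_\varphi(f)$. With $v_i=\nabla_if$, the off-diagonal blocks of the Hessian of the energy contribute

$$\frac1N\sum_q\hat U(q)\Big|\sum_i(q\cdot v_i)e^{\mathrm iq\cdot x^i}\Big|^2+O(|v|^2/N)\ge-(\varepsilon_0+C/N)|v|^2.$$

We require $\varepsilon_0\le\lambda_0/4$. Then $\|A_\varphi f\|^2\ge\frac12\lambda_0\mathcal E_\varphi(f)$, so $C_P(\varphi)\le2/\lambda_0$.

For any $\varphi$, comparison with a product measure gives $C_P(\varphi)\le Ce^{Nw+2\sqrt w|\varphi|}$. Given $X_0$, the vector $\varphi$ is Gaussian with covariance $I/N$ and mean of norm at most $\sqrt w$. The choice of $r_0$ therefore gives $\mathbb E[C_P(\varphi)^2\mid X_0]\le C$.

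The first inequality in (iii) follows. For the second, $\nabla\bar f=N\operatorname{Cov}(f,m\mid\varphi)$ and $|\nabla m|^2\le C/N$, so

$$|\nabla\bar f|^2\le CN\,C_P(\varphi)^2\,\mathbb E[|\nabla f|^2\mid\varphi].\qquad∎$$

The ball of radius $N^{-1/2}$ around any zero of $\Psi$ contributes at least $cN^{-n/2}$ to $\int e^{-N\Psi}$. Hence

$$\mathbb P(\Psi(\varphi)>\ell^2/N)=\mathrm{negl},\qquad\pi^N\big(m\in B_a(\delta)\big)\ge N^{-C}.\tag{11}$$

**Lemma 14.** *For each $f\in H^1(\pi^N)$ and each well, there is a number $f_a$ such that*

$$\pi^N\big((f-f_a)^2;\ m\in B_a(3\delta)\big)\le N^C\mathcal E(f).$$

*Proof.* Cover $B_a$ by the $O(N^n)$ open cubes of side $2/N$, centred on $N^{-1}\mathbb Z^n$, which meet it. On each cube, $N\Psi$ varies by $O(1)$. Let $f_a$ be the Lebesgue average of $\bar f$ on a fixed cube $Q_0$ containing a point of $B_a(0)$.

Suppose that a cube $Q$ contains a point of $B_a$ where $\Psi=s$. Since $B_a(s)$ is connected, a chain of distinct overlapping cubes, all meeting $B_a(s)$, joins $Q$ to $Q_0$. Along this chain, the density of $\nu$ is at least a constant times its supremum on $Q$. The Euclidean Poincaré inequality on successive cubes therefore gives

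$$\int_Q(\bar f-f_a)^2\,\mathrm d\nu\le N^C\nu(|\nabla\bar f|^2).$$

Summing over $Q$ and using Lemma 13(iii), we get $\mathbb E[(f(X_0)-f_a)^2;\varphi\in B_a]\le N^C\mathcal E(f)$. To conclude, note that $\mathbb P(\varphi\in B_a\mid X_0)\ge1/2$ when $m(X_0)\in B_a(3\delta)$. ∎

The next lemma adapts the decomposition in [10].

**Lemma 15.** *Let $\Phi\ge0$ be smooth on $B(0,r)\subset\mathbb R^n$, with $|\nabla^i\Phi|\le K_i$ for all $i$. There are $c,C$, depending only on $n$, $r$ and $(K_i)$, with the following property. If $\varepsilon\le u\le c$ and $\Phi(0)\le u^4$, then there is a $C$-bi-Lipschitz smooth map $\mathcal T$ on $[-\varepsilon,\varepsilon]^n$, with $\mathcal T(0)=0$ and image containing $B(0,\varepsilon/C)$, such that*

$$\Big|\Phi(\mathcal Tz)-a_0-\sum_{i\le j}b_i(z_i-a_i)^2\Big|\le C\varepsilon u^3$$

*for some $0\le j\le n$, $a_i\in\mathbb R$ and $b_i>0$. If $j=n$, then $\Phi$ has a non-degenerate local minimum in $B(0,Cu)$, with value at most $u^4$.*

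*Proof.* We use induction on $n$. The case $n=0$ is trivial.

Let $\sigma=\max\{u,\|\nabla^2\Phi(0)\|_{\mathrm{op}}^{1/2}\}$ and $\tilde\Phi(x)=\sigma^{-4}\Phi(\sigma x)$. The value and Hessian of $\tilde\Phi$ at $0$ are bounded by one. Its derivatives of order at least four are uniformly bounded on a fixed ball. Since $\tilde\Phi\ge0$, the odd part of its cubic Taylor polynomial is bounded below on that ball, and hence also above. So all derivatives of $\tilde\Phi$ are uniformly bounded there.

Set $u'=u/\sigma$, and let $c'$ be a small constant. If $u'>c'$, then $|\nabla^i\Phi(0)|\le Cu^{4-i}$ for $i\le3$. Thus $|\nabla\Phi|\le Cu^3$ on the cube, and we take $\mathcal T=\mathrm{id}$ and $j=0$.

If $u'\le c'$, then $\nabla^2\tilde\Phi(0)$ has norm one. Non-negativity gives $|\nabla\tilde\Phi(0)|\le Cc'^2$ and $\nabla^2\tilde\Phi(0)\ge-Cc'^2$. After a rotation, we thus have $\partial_1^2\tilde\Phi(0)=1$. Minimising in $x_1$ by the implicit function theorem, and applying Taylor's formula, we obtain on a fixed ball

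$$\tilde\Phi(x_1,x')=\psi(x)^2+\Phi_1(x').$$

Here $\Phi_1\ge0$, and $x\mapsto(\psi(x),x')$ is a diffeomorphism. The bounds on this map, its inverse and $\Phi_1$ do not depend on $c'$.

Since $\psi(0)^2+\Phi_1(0)\le u'^4$, we can choose $c'$ so that the induction hypothesis applies to $\Phi_1$ with parameters $(\varepsilon/\sigma,u')$. We add the coordinate $\psi-\psi(0)$ and undo the scaling. The error becomes $C\sigma^4(\varepsilon/\sigma)u'^3=C\varepsilon u^3$. If $j=n$, the non-degenerate minimum of $\Phi_1$, together with $\psi=0$, gives the required minimum of $\Phi$. ∎

### C.2 Proofs of Propositions 4–6

*Proof of Proposition 4.* Let

$$v=\frac1k\sum_{i\le k}\mathsf f(x^i)-m=\frac1{kN}\sum_{i\le k}\sum_{j\le N}\big(\mathsf f(x^i)-\mathsf f(x^j)\big).$$

Given the other particles, the law of $(x^i,x^j)$ is symmetric, with density bounded above and below. So $\mathsf f(x^i)-\mathsf f(x^j)$ is conditionally centred. The $L^1$ Poincaré inequality on $\mathbb T^{2d}$, applied to $f^2$, gives

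$$|\pi^N(vf^2)|\le C\,\pi^N\Big(|f|\Big[\frac1k\sum_{i\le k}|\nabla_if|+\frac1N\sum_j|\nabla_jf|\Big]\Big)\le\frac C{\sqrt k}\|f\|_2\,\mathcal E(f)^{1/2}.$$

The Feynman–Kac operator with potential $\lambda_j\cdot v/t_k$ over one window therefore has norm at most $\exp(C|\lambda_j|^2/(kt_k))$. These bounds multiply over the windows.

The error in window $j$ is the average of $v(X_s)$ plus the average of $m(X_s)-m(X_{jt_k})$. The latter equals $\int\chi(s)\,\mathrm dm(X_s)$ over the window, for a deterministic $\chi$ with values in $[0,1]$. By the forward–backward decomposition, the weighted sum of these terms is a difference of two martingale terminal values. Each has quadratic variation at most $C(t_k/N)\sum|\lambda_j|^2$. Since $1/(kt_k)=t_k/N=(kN)^{-1/2}$, Hölder's inequality completes the proof. ∎

*Proof of Proposition 5.* Let $u^4=\ell^2/N$, so that $N\varepsilon u^3\le1$. Call $\zeta\in\varepsilon\mathbb Z^n$ *good* if the closed ball of radius $2\sqrt n\,\varepsilon$ around it contains a point where $\Psi\le u^4$. Apply Lemma 15 at that point, with a constant multiple of $\varepsilon$.

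This gives a set $\Omega_\zeta$ of diameter at most $C\varepsilon$ which contains the ball. In the corresponding chart, $\nu$ is within constant factors of a product of log-concave measures on intervals. Hence $\nu$ restricted to $\Omega_\zeta$ has Poincaré constant at most $C\varepsilon^2$. The sets $\Omega_\zeta$ have bounded overlap. By (11), outside a negligible event, $\xi$ is good and $\varphi\in\Omega_\xi$.

(i) Let $f_\zeta$ be the $\nu$-average of $\bar f$ on $\Omega_\zeta$, or zero if $\zeta$ is not good. Then

$$\mathbb E(\bar f(\varphi)-f_\xi)^2\le\sum_{\zeta\text{ good}}\int_{\Omega_\zeta}(\bar f-f_\zeta)^2\,\mathrm d\nu+\mathrm{negl}\cdot\|f\|_\infty^2\le C\varepsilon^2\nu(|\nabla\bar f|^2)+\mathrm{negl}\cdot\|f\|_\infty^2.$$

Lemma 13(iii) gives the claim.

If all nullities are at most one, the analytic Morse lemma with parameters covers the zeros of $\Psi$ by finitely many fixed charts in which $\Psi=\psi(z_1)+z_2^2+\dots+z_n^2$. Here $\psi\ge0$ is analytic and vanishes at $0$, so it is convex near $0$. These charts replace Lemma 15 for all $\varepsilon\le N^{-1/5}$.

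(ii) A non-degenerate zero is isolated, so it is the only zero in its well. Such a well contributes $O(N^{-n/2})$ to $\int e^{-N\Psi}$. Let $B$ be the union of the remaining wells. It is non-empty by assumption, so $\nu(B)\ge c$.

For a good $\zeta\in B$ we must have $j<n$ in Lemma 15. Otherwise there would be a non-degenerate local minimum in $B$, which would be a zero by the choice of $\delta$. So one coordinate of the comparison measure on $\Omega_\zeta$ is uniform. Any ball of radius $s\varepsilon$ therefore carries at most a fraction $Cs$ of $\nu(\Omega_\zeta)$. Summing over $\zeta$,

$$\mathbb P\big(\varphi\in B,\ |\varphi-\mathbb E[\varphi\mid\xi]|\le s\varepsilon\big)\le Cs+\mathrm{negl}.$$

Taking $s$ to be a small constant proves the claim. ∎

*Proof of Proposition 6.* By the chain rule, data processing, and the capacity bound for a Gaussian channel,

$$\mathrm{MI}(X_0;X_{t_0})\le\mathrm{MI}(\varphi;X_0)+\mathrm{MI}(X_0;X_{t_0}\mid\varphi)\le C\ell+\mathrm{MI}(X_0;X_{t_0}\mid\varphi).$$

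Given $(X_0,\varphi)$, compare the IPS with independent particles started at $X_0$ in the potential $V+W*\rho_\varphi$. By Girsanov's theorem, (5) and Lemma 13(ii), the expected relative entropy of the path laws is at most

$$CN\int_0^{t_0}\mathbb E\|\mu_t^N-\rho_\varphi\|_*^2\,\mathrm dt\le Ct_0^2.$$

This potential is bounded in $C^2$, uniformly in $\varphi$. So for $t\ge1$, the transition density of each independent particle, relative to its invariant law $\tilde\rho_\varphi$, is at most $1+Ce^{-ct}$. For a suitable $t_0=C\ell$, the product of the $N$ densities is at most $2$. Hence

$$\mathrm{MI}(X_0;X_{t_0}\mid\varphi)\le\mathbb E\,\mathrm{KL}\big(P_{t_0}(X_0,\cdot)\,\big|\,\tilde\rho_\varphi^{\otimes N}\big)\le Ct_0^2+\log2.\qquad∎$$

## D Proofs for Section 4.2

### D.1 The Lower Bound

*Proof of Theorem 7(i).* We apply (10) to the statistic (3). For now, let $L\ge N^5$ be a multiple of $t_k$ bounded by a fixed power of $N$. Since $\mathcal E(G)\ge c$, negligible errors can be absorbed.

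*Step 1: approximation of the slow score.* By Proposition 4, the point $\xi_0$ satisfies the hypothesis of Proposition 5 with $\varepsilon=\varepsilon_k$. The condition $\varepsilon_k\le N^{-1/4}\ell^{-2}$ is exactly $k\ge\ell^{12}$, while $\varepsilon_k\le N^{-1/5}$ holds for every $k$. Using also (5), we obtain, with $\tau=C\ell^2t_k$,

$$\mathbb E\operatorname{Var}(f(X_s)\mid\xi_0)\le\tau\mathcal E(f)+\mathrm{negl}\cdot\|f\|_\infty^2,\qquad s\in\{0,t_k\}.\tag{12}$$

We have $\|h\|_\infty\le\|AG\|_\infty\le CN$. The spectral theorem gives $\mathcal E(h)\le\mathcal E(G)/s_+^2$. So the stationary error $\Xi_t=h(X_t)-\hat h(\xi_t)$ satisfies $\|\Xi_0\|_2^2\le2\tau\mathcal E(G)/s_+^2$.

For $s\in\{0,t_k\}$, set

$$b_s=\mathbb E[\Xi_0\mid X_s=\cdot\,],\qquad f_s=\int_0^LP_tb_s\,\mathrm dt,\qquad\beta_s=\langle b_s,f_s\rangle.$$

Then $\mathcal E(f_s)=\langle b_s-P_Lb_s,f_s\rangle\le\beta_s$ and $\|f_s\|_\infty\le CNL$. Since $\Xi_0$ is orthogonal to functions of $\xi_0$, (12) gives

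$$\beta_s=\mathbb E[\Xi_0f_s(X_s)]\le\|\Xi_0\|_2(\tau\beta_s+\mathrm{negl})^{1/2}.$$

Thus $\beta_s\le\tau\|\Xi_0\|_2^2+\mathrm{negl}$.

For $t\ge t_k$, the Markov property gives $\mathbb E[\Xi_0\Xi_t]=\langle b_{t_k},P_{t-t_k}b_0\rangle$. As the operators $P_t$ are positive semidefinite,

$$\int_0^L|\mathbb E[\Xi_0\Xi_t]|\,\mathrm dt\le t_k\|\Xi_0\|_2^2+\tfrac12(\beta_0+\beta_{t_k})\le C\mathcal E(G)/\ell^2.$$

By (1), $\mathcal M_L(G_+)-\hat S=\frac12\int_0^{L-t_k}\Xi_t\,\mathrm dt+O(N^2)$. Therefore

$$\|\hat S-\mathcal M_L(G_+)\|_2\le C\sqrt{L\mathcal E(G)}/\ell.\tag{13}$$

*Step 2: centring.* Use (5), (11), Proposition 4 and a union bound over the windows. Outside a negligible event, all the points $m(X_{jt_k})$ in the block lie in one set $B_a(\delta)$, and $\Gamma_a$ occurs. So $\Gamma_a$ differs negligibly from $\{m(X_0)\in B_a\}$, and $\mathbb P(\Gamma_a)\ge N^{-C}$.

Since $\mathbb E[\mathcal M_L(G_+)\mid X_0]=0$, it follows that $\mathbb E[\mathcal M_L(G_+)\mid\Gamma_a]$ is negligible. The map $\hat S\mapsto F$ in (3) is an orthogonal projection, which thus moves $\mathcal M_L(G_+)$ negligibly. Hence (13) also holds with $F$ in place of $\hat S$.

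*Step 3: correlations between blocks.* Let $\mathcal B$ be the event that the tracking errors in windows $1,\dots,N^2$ all exceed a small constant $c_0$. On $\mathcal B$, each error has a signed coordinate exceeding $c_0/\sqrt n$. Proposition 4 and a union bound over these coordinates give

$$\mathbb P(\mathcal B)\le(2n)^{N^2}e^{-cN^{5/2}}\le e^{-N^2}.$$

These windows start at or after time $1$, so (7) gives $\mathbb P(\mathcal B\mid X_0)\le e^{CN-N^2}$.

On $\Gamma_a\setminus\mathcal B$, some $j\le N^2$ has $m(X_{jt_k})\in B_a(3\delta)$. With $f_a$ from Lemma 14, we obtain

$$\begin{aligned}\mathbb E[(f(X_0)-f_a)^2;\Gamma_a]\le{}&2\sum_{j\le N^2}\Big(\|f(X_0)-f(X_{jt_k})\|_2^2+\pi^N\big((f-f_a)^2;\,m\in B_a(3\delta)\big)\Big)\\&+e^{CN-N^2}\|f-f_a\|_2^2.\end{aligned}$$

By (7), (11) and Lemma 14, $\|f-f_a\|_2^2\le e^{CN}\mathcal E(f)$. By reversibility, the same argument applies at time $L$, using the $N^2$ windows before the last one. So there is a constant $C_1$, independent of $L$, such that

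$$\sum_a\mathbb E[(f(X_s)-f_a)^2;\Gamma_a]\le N^{C_1}\mathcal E(f),\qquad s\in\{0,L\}.$$

Let $u_s=\mathbb E[F\mid X_s=\cdot\,]$. The statistic $F$ is centred on each $\Gamma_a$ and vanishes elsewhere. Hence $\langle u_s,f\rangle^2\le N^{C_1}\|F\|_2^2\,\mathcal E(f)$ for all $f$, that is,

$$\langle u_s,A^{-1}u_s\rangle\le N^{C_1}\|F\|_2^2.$$

We now fix $g=N^{C_1+1}$, and let $L$ be the first multiple of $t_k$ above $N^{C_1+5}$. Blocks $0$ and $j$ are at least $jg$ apart, so

$$\sum_{j\ge1}|\mathbb E[F_0F_j]|\le\max_s\sum_{j\ge1}\langle u_s,P_{jg}u_s\rangle\le\frac1g\max_s\langle u_s,A^{-1}u_s\rangle\le\frac{\|F\|_2^2}N.$$

Thus $(L+g)v_F\le(1+C/N)L\|F\|_2^2$.

*Step 4: conclusion.* We have $\mathbb E[\mathcal M_L(G_+)S_L]=\frac L2\mathcal E(G,G_+)$ and $\|\mathcal M_L(G_+)\|_2^2=\frac L2\mathcal E(G_+)$. By Step 2,

$$\frac{\mathbb E[FS_L]^2}{\|F\|_2^2}\ge2\,\mathbb E[FS_L]-\|F\|_2^2\ge\frac{L\mathcal E(G)}2\Big(2R_N(s_+)-R_N(2s_+)-\frac C\ell\Big).$$

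Since $R_N(2s_+)\le R_N(s_+)$, the result follows from (10). ∎

*Proof of Corollary 8.* By Step 4, $\Lambda'(0)=\mathbb E[FS_L]\ne0$. So $\Lambda$ is a diffeomorphism on an interval around $0$. At fixed $N$, the bounded sequence $(F_j)$ is stationary and geometrically mixing, locally uniformly in $\theta$. The ergodic theorem, the central limit theorem and the delta method give the limits, with

$$v(\theta)=(L+g)\,v_F(\theta)/\Lambda'(\theta)^2.$$

Here $v_F(\theta)$ is the long-run variance of $(F_j)$. Its series converges locally uniformly, so $v$ is continuous. Finally, $1/v(0)$ is the lower bound in (10), which is at least $e_-\mathcal E(G)/2$. ∎

### D.2 The Upper Bound

*Proof of Theorem 7(ii).* In this proof, set

$$L=t_k\ell^{-3},\qquad s=t_k\ell^{-17}\ge1,\qquad\gamma=\|\nabla G\|_4\ge c,\qquad\mathcal M=\mathcal M_L(G).$$

*Step 1: revealing the state.* Give the observer the whole configuration at the times $jL$. This can only increase the information. Given these configurations, the paths on different blocks are independent. So the new score is the initial term plus a sum of identically distributed martingale differences. Hence

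$$\lim_{T\to\infty}\frac{\mathcal I^k_T}T\le\frac1L\|\mathbb E[\mathcal M\mid\mathcal G]\|_2^2,\qquad\mathcal G=\sigma(X_0,X_L,\mathcal Y_L).\tag{14}$$

*Step 2: removing the observed paths.* Write $X=(y,z)$, where $y$ denotes the observed particles. Define a law $\mathbb Q$ with the same initial distribution, under which $y^i$ has drift $-\nabla(V+W*\mu_0^N)(y_t^i)$ and $z$ has drift $-\nabla_zH(y_0,z_t)$. Under $\mathbb Q$, the paths $y$ and $z$ are independent given $X_0$.

The difference $\Delta_t$ between the two drifts satisfies

$$|\Delta_t|^2\le Ck\|\mu_t^N-\mu_0^N\|_*^2+\frac CN\Big\|\sum_{i\le k}(\delta_{y_t^i}-\delta_{y_0^i})\Big\|_*^2.$$

By (5), $\|\Delta_t\|_4\le C\sqrt{kt/N}$. The same bound holds for $\nabla_zG(y_t,z_t)-\nabla_zG(y_0,z_t)$. Girsanov's theorem and Pinsker's inequality give, on $[0,L]$,

$$\|\mathbb P-\mathbb Q\|_{\mathrm{TV}}\le CL/t_k=C\ell^{-3}.$$

Define a functional of $(X_0,z)$ by

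$$\mathcal M'=\frac12\int_0^L\nabla_zG(y_0,z_t)\cdot\big(\mathrm dz_t+\nabla_zH(y_0,z_t)\,\mathrm dt\big).$$

It differs from $\mathcal M$ through the omitted $y$-terms, the change of integrand and the change of drift. Using exchangeability for the first of these,

$$\|\mathcal M-\mathcal M'\|_2\le C\Big(\frac{\gamma\sqrt L}{t_k}+\frac L{t_k}+\frac{\gamma L^{3/2}}{t_k}\Big)\le C\gamma\sqrt L\,\ell^{-3}.$$

Let $\mathcal M''$ be $\mathcal M'$ clipped to $[-b,b]$, where $b=\ell\gamma\sqrt L$. Since $\|\mathcal M\|_4\le C\gamma\sqrt L$, we have $\|\mathcal M-\mathcal M''\|_2\le C\gamma\sqrt L/\ell$.

Set $Y'=\mathbb E[\mathcal M''\mid\mathcal G]$ and $Y=\mathbb E_{\mathbb Q}[Y'\mid X_0,z]$. By conditional independence, $Y$ is a function of $(X_0,X_L)$, and $|Y|\le b$. By Jensen's inequality,

$$\mathbb E_{\mathbb Q}[2Y'\mathcal M''-Y'^2]\le\mathbb E_{\mathbb Q}[2Y\mathcal M''-Y^2].$$

Replacing $\mathbb Q$ by $\mathbb P$ changes each side by at most $Cb^2\ell^{-3}$, and turns the left side into $\|Y'\|_2^2$. Therefore

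$$\|\mathbb E[\mathcal M\mid\mathcal G]\|_2^2\le\mathbb E[2Y\mathcal M-Y^2]+C\gamma^2L/\ell.\tag{15}$$

*Step 3: splitting $G$.* Let $f=G-P_sG$. Then $\mathcal E(f)\le\gamma^2$, and (5) gives $\|f\|_4\le C\gamma\sqrt s$. Let $u$ be $f$ clipped to $[-K,K]$, where $K=\ell^2\gamma\sqrt s$, and let $r=f-u$. We have

$$\pi^N(|f|>K)^{1/4}\le C\ell^{-2},\qquad\|r\|_2\le\|f\|_4^2/K,\qquad\|AP_sG\|_2\le\gamma/\sqrt s.$$

Since $\nabla r=\mathbf 1_{|f|>K}\nabla f$, it follows that

$$\mathcal E(r)=\mathcal E(r,G)-\langle r,AP_sG\rangle\le C\gamma^2\ell^{-2}.\tag{16}$$

*Step 4: the fast part is nearly uncorrelated with the endpoints.* We claim that

$$|\mathbb E[Y\mathcal M_L(u)]|\le C\gamma^2L/\ell,\tag{17}$$

where $\mathcal M_L(u)$ is the stochastic integral in (1). The intervals $[0,t_0]$ and $[L-1,L]$ contribute at most $Cb\gamma\sqrt{t_0}$. This is small enough because $L\ge\ell^{14}$.

For the remaining interval, condition on $X_0=x$, and set $a_t=p_t(x,\cdot)$ and $v_t=P_{L-t}Y(x,\cdot)$. The process $v_t(X_t)$ is a martingale with terminal value $Y$. By Itô's isometry and integration by parts, the contribution is

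$$\int_{t_0}^{L-1}\pi^N(a_t\nabla u\cdot\nabla v_t)\,\mathrm dt=\int_{t_0}^{L-1}\pi^N\big(u\,[a_tAv_t-\nabla a_t\cdot\nabla v_t]\big)\,\mathrm dt.\tag{18}$$

Let $\mathcal H(x)=\pi^N(a_{t_0}\log a_{t_0})$. By (6), applied for all $p$, we have $\pi^N\big(e^{c(L-t)|Av_t|/b}\big)\le2$. The entropy inequality and the monotonicity of entropy give

$$\pi^N(a_t|Av_t|)\le\frac{Cb\,(1+\mathcal H(x))}{L-t}.$$

For the second term in (18), entropy dissipation and Itô's isometry give

$$\int_{t_0}^\infty\pi^N\big(|\nabla a_t|^2/a_t\big)\,\mathrm dt=\mathcal H(x),\qquad2\int_0^L\pi^N(a_t|\nabla v_t|^2)\,\mathrm dt\le b^2.$$

By Cauchy–Schwarz, (18) is thus at most $CKb\,(1+\mathcal H(x))\log L$ in absolute value. The average of $\mathcal H$ is $\mathrm{MI}(X_0;X_{t_0})\le C\ell^2$, by Proposition 6. The resulting bound is

$$CKb\,\ell^3=C\gamma^2\ell^6\sqrt{sL}=C\gamma^2L/\ell,$$

which proves (17).

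*Step 5: conclusion.* Write $\mathcal M=\mathcal M_L(P_sG+r)+\mathcal M_L(u)$. By (16) and (17),

$$\mathbb E[2Y\mathcal M-Y^2]\le\frac L2\mathcal E(P_sG+r)+\frac{C\gamma^2L}\ell\le\frac L2\mathcal E(G)R_N(2s)+\frac{C\gamma^2L}\ell.$$

Combine this with (14) and (15), divide by $\mathcal E(G)/2$, and use $R_N(2s)\le R_N(s)$. ∎

### D.3 The Dichotomy

*Proof of Theorem 9.* (i) Each well contains a single zero, corresponding to a minimiser $\rho_a$. By Lemma 13 and Laplace's method, each well has mass at least $c$. Moreover, if $\rho_a$ is the minimiser nearest to $\mu_0^N$ and $\eta=\mu^N_0-\rho_a$, then $\|\eta\|_*=O(N^{-1/2})$ in every $L^p$. With $g_a=V_1+W_1*\rho_a$ and a constant $G_a$,

$$G=G_a+N\eta(g_a)+\tfrac N2\eta(W_1*\eta),\qquad\nabla_iG=\nabla(g_a+W_1*\eta)(x^i).$$

If some $g_a$ is non-constant, then $\mathcal E(G)\ge cN$, while $\|\nabla G\|_4^2$ and $\|G-G_a\|_2^2$ are $O(N)$. If all the $g_a$ are constant, both quantities are $O(1)$, and $\mathcal E(G)\ge c$. In either case, $\kappa_N\le C$ and $\|G-G_a\|_2^2\le C\mathcal E(G)$.

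By (5), the nearest minimiser is the same at times $0$ and $\ell$, outside a negligible event. Then (2) gives

$$\ell\,R_N(\ell)\le\frac{\|G(X_\ell)-G(X_0)\|_2^2}{2\mathcal E(G)}\le C.$$

If $k\le N\ell^{-36}$, then $t_k\ell^{-17}\ge\ell$, and Theorem 7(ii) gives the claim.

(ii) Let $\varepsilon=N^{-1/4}\ell^{-2}$ and $t=N\varepsilon^2$. Let $\xi$ be the point of $\varepsilon\mathbb Z^n$ nearest to $\varphi$. Write $R^j_N$ for the response function of the field $\mathsf f_j$, and set

$$\mathcal D=\sum_j\langle m_j,(I-P_t)m_j\rangle=\sum_j\mathcal E(m_j)\int_0^tR_N^j(s)\,\mathrm ds.$$

The spectral theorem gives $\|m-P_tm\|_2^2\le\mathcal D$ and $\sum_j\mathcal E(P_tm_j)\le\mathcal D/t$. Also $\|\varphi-m(X_0)\|_2^2=n/N=o(\varepsilon^2)$. Applying Proposition 5(ii), and then Proposition 5(i) to $P_tm_j$, we obtain

$$c\varepsilon^2\le\sum_j\mathbb E\operatorname{Var}(m_j(X_0)\mid\xi)\le2\mathcal D+CN\varepsilon^2\,\mathcal D/t+\mathrm{negl}.$$

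Thus $\mathcal D\ge ct/N$. Since $\mathcal E(m_j)\le C/N$, some $j$ satisfies $t^{-1}\int_0^tR_N^j\ge c_1$ for a constant $c_1>0$. As $R_N^j\le1$ is decreasing, $R_N^j(c_1t/2)\ge c_1/2$.

For $k\ge\ell^{15}$, we have $t_k\ell^3\le\sqrt N\ell^{-9/2}\le c_1t/2$. Theorem 7(i) completes the proof. ∎

## E Proofs for Section 5

*Proof of Theorem 11.* By Theorem 7, it suffices to show that $R_N(2t)$ tends to the stated limit whenever $t\to\infty$ and $t/N\to0$.

Let $\rho^\alpha=\rho(\cdot-\alpha)$. The zeros of $\Psi$ form a closed curve, and the Hessian is positive in the normal directions. By Lemma 13, the $\|\cdot\|_*$-distance from $\mu^N_0$ to $\{\rho^\alpha\}$ is $O(N^{-1/2})$ in every $L^p$.

Define $\phi$ by $\phi'=1-D/\rho$ and $\rho(\phi)=0$. Then $\rho(\phi')=\rho(\phi'^2)=1-D>0$. For $\mu$ near the translates, the equation $\mu(\phi(\cdot-\alpha))=0$ defines a smooth phase $\alpha(\mu)$, modulo the period of $\rho$, with $\alpha(\rho^\alpha)=\alpha$. Its functional derivative is $\phi(\cdot-\alpha)/\mu(\phi'(\cdot-\alpha))$.

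Write $\mu=\rho+\eta$. Since $\rho\phi'=\rho-D$ and $W'*\rho=-\rho'/\rho$,

$$\mu\big(\phi''-\phi'\,W'*\mu\big)=\eta(\rho'/\rho)-\rho(W'*\eta)-\eta(\phi'\,W'*\eta)=O(\|\eta\|_*^2).\tag{19}$$

The first two terms cancel because $W'$ is odd. The same estimate holds at every translate.

Let $Q(\alpha)=\rho^\alpha(V_1)$. Let $\tilde G=NQ(\alpha(\mu^N))$, multiplied by a smooth rotation-invariant cutoff which equals one near the translates. Then $\|G-\tilde G\|_2^2\le CN$. In $A\tilde G$, the term involving the first functional derivative is $O(N\|\eta\|_*^2)$ by (19), and the term involving the second is $O(1)$. The cutoff contributes negligibly. Thus $\|A\tilde G\|_2\le C$, and the spectral theorem gives

$$\big|\mathcal E(P_tG)^{1/2}-\mathcal E(\tilde G)^{1/2}\big|\le t^{-1/2}\|G-\tilde G\|_2+t^{1/2}\|A\tilde G\|_2=o(\sqrt N).$$

By rotation invariance, the phase and each particle are uniformly distributed. Hence

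$$\frac{\mathcal E(\tilde G)}N\to\frac{\rho(\phi'^2)}{\rho(\phi')^2}\int Q'^2=\frac1{1-D}\int Q'^2,\qquad\frac{\mathcal E(G)}N=\int V_1'^2.$$

Since $R_N(2t)=\mathcal E(P_tG)/\mathcal E(G)$, Parseval's identity completes the proof. ∎

*Proof of Corollary 12.* We take $\mathsf f=\sqrt\beta(\cos,\sin)$ and $U=0$. Up to an additive constant,

$$\Psi(\varphi)=\tfrac12|\varphi|^2-\log I_0(\sqrt\beta|\varphi|).$$

We use the fact that $I_1/I_0$ is strictly concave on $[0,\infty)$, with slope $1/2$ at zero; see [5].

(i) For $\beta\in[1,2]$, the only critical point of $\Psi$ is $0$, so there is one well and we may take $\delta=1$. The remaining constants in the proof of Theorem 7 depend only on bounds for the potentials and for $\Psi$ on a fixed compact set, and on the lower bound $\mathcal E(G)=N/2$. They are therefore uniform in $\beta$.

At $\beta=2$, we have $\Psi\sim|\varphi|^4/16$ near zero. In the variable $\sqrt\beta\varphi$, lowering $\beta$ adds an increasing radial term to $\Psi$. So $\varphi=O(N^{-1/4})$ in every $L^p$, uniformly in $\beta$. Let $Z_j=\mu^N(e^{\mathrm ijx})$. By Lemma 13(ii), $Z_1=O(N^{-1/4})$. Since $\rho_\varphi(e^{2\mathrm ix})=O(|\varphi|^2)$, also $Z_2=O(N^{-1/2})$.

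A direct calculation gives $AZ_1=\lambda Z_1+\frac\beta2\bar Z_1Z_2$. Since $G=N\operatorname{Re}Z_1$, it follows that $\|(A-\lambda)G\|_2\le CN^{1/4}$. Write $R_N(t)=\int e^{-st}\sigma(\mathrm ds)$, where $\sigma$ is a probability measure. Then

$$\int\frac{(s-\lambda)^2}s\,\sigma(\mathrm ds)=\frac{\|(A-\lambda)G\|_2^2}{\mathcal E(G)}\le CN^{-1/2}.$$

The function $x\mapsto e^{-x^2}$ is $1$-Lipschitz, so $|e^{-st}-e^{-\lambda t}|\le\sqrt t\,|s-\lambda|/\sqrt s$. Hence $|R_N(t)-e^{-\lambda t}|\le C\sqrt t\,N^{-1/4}$. For $k\ge\ell^{12}$, this is $O(1/\ell)$ at both lags in Theorem 7.

(ii) For $\beta>2$, strict concavity shows that $\Psi$ is minimal on one circle, with positive radial curvature. So Theorem 11 applies, with $\rho=e^{z\cos}/I_0(z)$, $D=I_0(z)^{-2}$ and $\hat\rho(1)=I_1(z)/I_0(z)$. This gives the limit.

Finally, Parseval's identity for $\int e^{z\cos}e^{-z\cos}=1$ yields

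$$I_0^2-1=2\big(I_1^2-I_2^2+I_3^2-\cdots\big).$$

The right side is less than $2I_1^2$, because $I_j(z)$ is strictly decreasing in $j$. ∎
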